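# Fixed-Domain Asymptotics for Matrix Autoregression with Vector Covariates: Recovering Non-Smoothing, Scale-Local Dynamics from Finitely Many Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the matrix autoregression with auxiliary vector covariates when the number of frames is fixed and the spatial grid is refined. The noise is Gaussian and separable, with unknown factors comparable to known kernels. The row and column coefficients are unknown bounded operators on the associated Reproducing Kernel Hilbert Spaces (RKHS).

Our main result is that the dynamics and the noise covariance can be estimated consistently from finitely many frames, with no parametric form, sparsity or low rank. Besides quantitative stability and non-degeneracy bounds, we assume that the coefficients do not smooth out fine scales and that distant scales are weakly coupled. The number of frames depends only on the constants in these assumptions. For a weakly dependent model with $P$ lags, $P+1$ frames suffice, and this is optimal.

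We also determine exactly when two models have equivalent laws. It follows that covariate surfaces in the product RKHS cannot be estimated consistently from finitely many frames. Finally, under logarithmic smoothing there are classes whose laws are pairwise singular but admit no consistent estimator from any finite number of frames.

**Keywords:** Matrix Autoregression, Fixed-Domain Asymptotics, Equivalence of Gaussian Measures, Microergodicity

## 1 Introduction

Many spatio-temporal records are short and finely resolved. Sun et al. [2023], for example, forecast the global total electron content from 576 training maps with $181\times361$ cells each. Their matrix autoregression with auxiliary covariates (MARAC) is

$$\mathbf X_t=\sum_{p=1}^P\mathbf A_p\mathbf X_{t-p}\mathbf B_p^\top+\sum_{q=1}^Q\sum_{d=1}^D z_{t-q,d}\,\mathbf G_{q,d}+\mathbf E_t,\qquad \mathbf{vec}(\mathbf E_t)\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\mathbf\Sigma_c\otimes\mathbf\Sigma_r),\tag{1}$$

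where each $\mathbf G_{q,d}$ represents a surface in an RKHS. Their theory fixes the grid and lets the number of frames $T$ diverge, and they leave growing resolution open. We ask what resolution alone can achieve. If $T$ stays fixed while the same field is sampled more and more finely, which parts of (1) can be learned?

Counting parameters suggests that little can be. On an $n\times n$ grid the dynamics and the covariance have about $(2P+1)n^2$ unknowns, which exceeds the number of observations in $P+1$ frames. In addition, the restriction of a field to a grid does not itself satisfy (1), because unresolved scales feed into resolved ones.

Three lines of earlier work are relevant. The first concerns matrix and functional autoregressions [Bosq, 2000, Chen et al., 2021, Hsu et al., 2021]. The consistency theory there lets $T\to\infty$, and its high-dimensional versions use banded, sparse or low-rank coefficients [Jiang et al., 2024, Wang et al., 2024].

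The second is fixed-domain asymptotics [Stein, 1999]. A parameter is *microergodic* if changing it always produces a singular law, which is necessary for consistent estimation. For Matérn and related fields, equivalence and singularity are studied by Zhang [2004], Anderes [2010], Bolin and Kirchner [2023] and Pillai [2026]. Closest to our setting, Ying [1993] and Loh [2005] showed that a product covariance makes parameters estimable that are not estimable in one dimension. Their models have finitely many parameters and no autoregressive operators.

The third recovers an unknown function on a fixed domain. Anderes and Chatterjee [2009] estimate a deformation from one realization. Altmeyer and Reiß [2021] estimate a diffusivity from observations that are continuous in time. In both cases the unknown acts locally in space, and local quadratic functionals reveal it. Here it is an operator that may mix all locations at a given scale in an arbitrary way.

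We prove three results for the model of Section 2.2, in which the noise factors are comparable to known kernels and there is no measurement error.

1. **Equivalence.** With at least $P+1$ frames, two stationary models have equivalent laws exactly when their noise covariances agree and their transition operators differ by Hilbert–Schmidt operators. The covariate surfaces are therefore not microergodic.
2. **Consistency.** Suppose the model is stable, non-smoothing and scale-local in the quantitative sense of Assumption 4.2.1. Then one explicit estimator recovers every entry of $\mathbf B_p\otimes\mathbf A_p$ and $\mathbf\Sigma_c\otimes\mathbf\Sigma_r$ almost surely from a fixed number of frames. Under weak dependence, $P+1$ frames are enough.
3. **Impossibility.** If the non-smoothing condition is weakened by a factor $(\log n)^{\beta}$ with $\beta>1/2$, the dynamics remain microergodic, but no finite number of frames permits consistent estimation.

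The second result rests on two ideas. First, the *fluctuations* of sample covariances at different dyadic resolutions behave like independent replicates, and stationarity cancels their unknown means. Second, the moments of these fluctuations are complicated series in the parameters, but they need not be inverted. It is enough to show that the coefficients lie in the operator algebra that the moments generate, which reduces the problem to a countable search.

Section 2 sets up the model, Section 3 defines the estimator, and Section 4 states the results. Section 5 concludes, and the proofs are in the appendices.

## 2 Method

### 2.1 Notation

Operators on $\ell^2$ are identified with infinite matrices, and finite matrices are padded with zeros when needed. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. An operator is Hilbert–Schmidt (HS) if its Frobenius norm is finite. The projection onto the first $n$ coordinates is $\Pi_n$, and $\mathbf X^{[a,b]}$ is the upper-left $a\times b$ block of $\mathbf X$. Finally, $[k]=\{1,\dots,k\}$.

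### 2.2 MARAC on a Fixed Domain

Fix two dense sequences of sites in $[0,1]$, one for rows and one for columns. The $n\times n$ grid uses the first $n$ sites of each. Let $K_r,K_c$ be known continuous kernels whose Gram matrices on these sites are positive definite, and let $\mathcal H_r,\mathcal H_c$ be their RKHSs.

Orthonormalizing the representers of the sites gives the Newton bases of these spaces [Müller and Schaback, 2009]. We express all fields and operators in these bases. Concretely, let $\mathbf Y_t$ hold the field values on the $n\times n$ grid, and let $\mathbf L_r,\mathbf L_c$ be the Cholesky factors of the Gram matrices. Then

$$\mathbf X_t^{[n,n]}=\mathbf L_r^{-1}\mathbf Y_t\mathbf L_c^{-\top}.$$

Refining the grid thus reveals a growing corner of one infinite array $\mathbf X_t$.

We assume that these arrays satisfy (1), with $P$ known, under the following conventions.

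- The coefficients $\mathbf A_p,\mathbf B_p$ are bounded operators.
- The factors $\mathbf\Sigma_r,\mathbf\Sigma_c$ are positive and bounded, with bounded inverses. Equivalently, the covariance kernels of the noise generate $\mathcal H_r$ and $\mathcal H_c$ with equivalent norms.
- Each $\mathbf G_{q,d}$ is HS. Equivalently, the covariate surfaces lie in $\mathcal H_r\otimes\mathcal H_c$.
- The covariates are exogenous. We condition on their path, which grows at most polynomially.

Products such as $\mathbf A_p\mathbf X_{t-p}\mathbf B_p^\top$ are defined entrywise as mean-square limits. Write

$$\mathbf\Phi_p=\mathbf B_p\otimes\mathbf A_p,\qquad \mathbf\Sigma=\mathbf\Sigma_c\otimes\mathbf\Sigma_r,\qquad \rho_p=\|\mathbf\Phi_p\|,\qquad \rho=\sum_p\rho_p .$$

The model is *stationary* if $\mathbf\Phi(y)=\mathbf I-\sum_p y^p\mathbf\Phi_p$ is invertible for all complex $|y|\le1$. We always take the stationary solution. The data at resolution $n$ are $\mathbf X_1^{[n,n]},\dots,\mathbf X_T^{[n,n]}$, and $\mathbb P_\theta$ is the joint law of the $T$ infinite arrays under the parameter $\theta$.

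## 3 Model Estimation

Given $n$, put

$$\ell=\lfloor(\log_2n)^{1/18}\rfloor,\qquad J=\ell^{18},\qquad m=\ell^2,\qquad \kappa=\lfloor\sqrt{\log\ell}\rfloor .$$

These choices are made for ease of proof, and the estimator may be defined arbitrarily for small $n$. It uses the constant $L$ of Assumption 4.2.1.

### 3.1 Multiscale Moment Statistics

For $h\in[T-1]$ and $\nu\in[J]$, compare the column covariances of two frames over the first $2^\nu$ rows:

$$F^h_\nu(j,j')=2^{-\nu/2}\sum_{i\le2^\nu}\big\{\mathbf X_{1+h}(i,j)\mathbf X_{1+h}(i,j')-\mathbf X_1(i,j)\mathbf X_1(i,j')\big\}.$$

Define $m\times m$ matrices $\widehat{\mathbf M}$ and $\widehat{\mathbf N}^h_{j'l'}$, for $j',l'\in[\kappa]$, by

$$\widehat{\mathbf M}(j,l)=2^{-J}\sum_{i\le2^J}\mathbf X_1(i,j)\mathbf X_1(i,l),\qquad \widehat{\mathbf N}^h_{j'l'}(j,l)=\frac1J\sum_{\nu=1}^JF^h_\nu(j,j')F^h_\nu(l,l').\tag{2}$$

Fix a list $f_1,f_2,\dots$ of all noncommutative polynomials with rational coefficients in the symbols $\mathbf M$, $\mathbf N^h_{j'l'}$ $(j',l'\ge1)$ and their transposes. Constant terms are allowed. By inserting zero polynomials, arrange that the degree, number of terms, absolute coefficients and indices $j',l'$ of $f_i$ are all at most $i$.

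Evaluate $f_1,\dots,f_\kappa$ at (2), keep the first $\ell$ rows of each result, and truncate its singular values at $L$. These $\ell\times m$ matrices are the *column candidates*. The same construction on the transposed frames gives the *row candidates*.

### 3.2 Least Squares on Thin Strips

Let $t=P+1$. Choose row candidates $\widetilde{\mathbf A}_p$ and column candidates $\widetilde{\mathbf B}_p$ that minimize

$$\ell^{-2}\Big\|\mathbf X_t^{[\ell,\ell]}-\sum_p\widetilde{\mathbf A}_p\mathbf X_{t-p}^{[m,m]}\widetilde{\mathbf B}_p^\top\Big\|_{\rm F}^2,\tag{3}$$

and call the minimum $\widehat\sigma^2$. Next let the $\kappa\times\kappa$ matrices $\widehat{\mathbf A}_p$ minimize the Frobenius norm of

$$\mathbf R=\mathbf X_t^{[\kappa,\ell]}-\sum_p\widehat{\mathbf A}_p\mathbf X_{t-p}^{[\kappa,m]}\widetilde{\mathbf B}_p^\top,\tag{4}$$

and put $\widehat{\mathbf\Sigma}_r=\mathbf R\mathbf R^\top/\ell$. Obtain $\widehat{\mathbf B}_p$ and $\widehat{\mathbf\Sigma}_c$ in the same way from the transposed frames and $\widetilde{\mathbf A}_p$. These are the alternating least squares updates of Chen et al. [2021], each applied once on a thin strip. The estimators are

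$$\widehat{\mathbf\Phi}_p=\widehat{\mathbf B}_p\otimes\widehat{\mathbf A}_p,\qquad \widehat{\mathbf\Sigma}=\widehat{\mathbf\Sigma}_c\otimes\widehat{\mathbf\Sigma}_r/\widehat\sigma^2 .$$

## 4 Theoretical Analysis

### 4.1 Equivalence and Singularity

We first identify the parameters that could possibly be estimated.

**Theorem 4.1.1 (Equivalence Condition).** *Let $\theta,\theta'$ be stationary models as in Section 2.2, and let $T\ge P+1$.*

*(i) If $\mathbf\Sigma=\mathbf\Sigma'$ and every $\mathbf\Phi_p-\mathbf\Phi_p'$ is HS, then $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ are equivalent. Otherwise they are mutually singular.*

*(ii) Suppose $\mathbf\Phi_p\neq0$. All models equivalent to $\theta$ share $\mathbf A_p$ up to a nonzero scalar if and only if $\mathbf B_p$ is not HS. The same holds with rows and columns exchanged. They all share $\mathbf\Phi_p$ if and only if neither factor is HS.*

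The proof is in Appendix A. By part (ii), it is the roughness of the *column* dynamics that pins down the *row* dynamics. The surfaces $\mathbf G_{q,d}$ do not appear in part (i), so no choice of RKHS penalty makes their estimator consistent at fixed $T$.

### 4.2 Consistency from Finitely Many Frames

**Assumption 4.2.1.** *For an integer $L\ge2$, the class $\Theta(L)$ consists of the models satisfying the following conditions.*

*(A1) Stability and non-degeneracy:*
$$\sum_{p_1,\dots,p_L\in[P]}\|\mathbf\Phi_{p_1}\cdots\mathbf\Phi_{p_L}\|\le\tfrac12,\qquad 0<\rho\le L,\qquad \min_p\rho_p\ge\rho/L,\qquad L^{-1}\mathbf I\preceq\mathbf\Sigma_r,\mathbf\Sigma_c\preceq L\mathbf I .$$

*(A2) No smoothing: for every $\mathbf C\in\{\mathbf A_p,\mathbf B_p\}_{p\in[P]}$,*
$$\liminf_n n^{-1}\|\Pi_n\mathbf C\|_{\rm F}^2\ge\|\mathbf C\|^2/L .$$

*(A3) Locality in scale: for every $\mathbf C$ among $\mathbf A_p,\mathbf B_p,\mathbf\Sigma_r,\mathbf\Sigma_c$ and their transposes, and every integer $\Lambda\ge1$,*
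$$\limsup_n n^{-1/2}\|\Pi_n\mathbf C(\mathbf I-\Pi_{\Lambda n})\|_{\rm F}\le L\Lambda^{-1/L}\|\mathbf C\| .$$

Condition (A1) implies stationarity. For $P=1$, every stationary model with $\mathbf\Phi_1\ne0$ satisfies it for large $L$. For general $P$, so does every model with nonzero lags and $\rho<1$.

For large $L$, (A2) holds for any invertible operator. Likewise (A3) holds for any operator that is bounded on the two weighted $\ell^2$ spaces with weights $i^{\pm s}$, for some $s>0$. Adding a compact operator does not change the left side of either condition. The examples therefore include:

- a nonzero multiple of the identity plus any compact operator;
- arbitrary orthogonal transformations of each dyadic block of coordinates;
- the transport $f\mapsto a\cdot(f\circ\psi)$, for the Brownian kernel on dyadic sites, with $a$ smooth and nonvanishing and $\psi$ a smooth increasing diffeomorphism of $[0,1]$.

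In the last example the coordinates are the Haar coefficients of $f'$, and for $s<1/2$ the weighted spaces are Sobolev spaces.

The main step is to show that the candidate lists contain good approximations. We normalize $\|\mathbf A_p\|=\|\mathbf B_p\|$, which leaves the model unchanged. The *population candidates* are obtained by replacing the statistics (2) with their expectations when all $\mathbf G_{q,d}=0$.

**Proposition 4.2.2.** *There are $T_0\ge P+1$ and $\rho_0>0$, depending only on $(L,P)$, with the following property. Let $\theta\in\Theta(L)$, and suppose that*

$$T\ge T_0,\qquad\text{or}\qquad T\ge P+1\ \text{ and }\ \rho\le\rho_0.\tag{5}$$

*Then, as $\ell\to\infty$, each $\Pi_\ell\mathbf B_p$ is within Frobenius distance $o(\sqrt\ell)$ of a population column candidate. The same holds for $\Pi_\ell\mathbf A_p$ and the row candidates.*

**Theorem 4.2.3 (Fixed-Domain Consistency).** *Let $\theta\in\Theta(L)$, and let $T$ be fixed and satisfy (5). Then, $\mathbb P_\theta$-almost surely as $n\to\infty$, for all $p$ and all $i,j,k,l$,*

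$$\widehat{\mathbf A}_p(i,k)\widehat{\mathbf B}_p(j,l)\to\mathbf A_p(i,k)\mathbf B_p(j,l),\qquad \frac{\widehat{\mathbf\Sigma}_r(i,k)\widehat{\mathbf\Sigma}_c(j,l)}{\widehat\sigma^2}\to\mathbf\Sigma_r(i,k)\mathbf\Sigma_c(j,l).$$

*If $T\le P$ and $L\ge2P$, then $\mathbf\Phi_P$ is not identifiable on $\{\theta\in\Theta(L):\rho\le\rho_0\}$.*

The proofs are in Appendices B and C. Note that $T_0$ does not grow as the signal weakens. Two completely observed frames of a first-order model in $\Theta(L)$ with $\rho\le\rho_0$ determine its transition operator exactly, however small $\rho$ is.

### 4.3 Limits of Estimability

Theorem 4.1.1 makes the dynamics microergodic as soon as $\|\Pi_n\mathbf C\|_{\rm F}\to\infty$ for both factors. Condition (A2) asks for much more. The next result shows that it can be weakened by at most a logarithmic factor.

For $\beta>0$, let $\Theta_\beta$ consist of the models with $P=1$, no covariates and $\mathbf\Sigma_r=\mathbf\Sigma_c=\mathbf I$, in which both $\mathbf C\in\{\mathbf A_1,\mathbf B_1\}$ satisfy

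$$\|\mathbf C\|\le\tfrac12,\qquad \Pi_n\mathbf C(\mathbf I-\Pi_{2n})=\Pi_n\mathbf C^\top(\mathbf I-\Pi_{2n})=0\ \text{ for all }n,\qquad \liminf_n\frac{(\log n)^\beta}{n}\|\Pi_n\mathbf C\|_{\rm F}^2\ge1 .$$

**Theorem 4.3.1 (Singular but Not Estimable).** *Let $T\ge2$ and $\vartheta=\mathbf A_1(1,2)\mathbf B_1(1,2)$.*

*(i) Let $\beta>1/2$. Models in $\Theta_\beta$ with different $\mathbf\Phi_1$ have mutually singular laws. Nevertheless, no estimator of $\vartheta$ is consistent in probability at every model in $\Theta_\beta$.*

*(ii) There is an absolute constant $c>0$ with the following property. Let $P=1$, $0<\rho\le1/4$, $n\ge2$ and $T\rho^2\log n\le c$. Then every estimator based on the $n\times n$ grid gets the sign of $\vartheta$ wrong with probability at least $1/4$ at some $\theta\in\Theta(2)$ with $\|\mathbf\Phi_1\|=|\vartheta|=\rho$.*

The proof is in Appendix D. Part (ii) shows what it costs to replace time by resolution: in the worst case, the grid needs $\exp\{c/(T\rho^2)\}$ sites per side.

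## 5 Conclusion

For stable, non-smoothing, scale-local MARAC fields whose noise is comparable to known kernels, spatial resolution can replace time in estimating the dynamics and the noise covariance. It cannot do so for covariate surfaces in the product RKHS. In this nonparametric model, microergodicity and estimability also have very different boundaries.

The estimator establishes what is possible and is not meant for practical grid sizes. We prove no convergence rate for it. We also do not know whether $P+1$ frames suffice throughout $\Theta(L)$, or what happens for $0<\beta\le1/2$ in Theorem 4.3.1. Measurement error and unknown reference kernels are not covered.

## A Proof of Theorem 4.1.1

*Proof.* The spectral density is proportional to $\mathbf\Phi(y)^{-1}\mathbf\Sigma\,\mathbf\Phi(y)^{-*}$, which is bounded above and below on $|y|=1$. Hence the covariance operator $\mathbf\Gamma$ of any finite set of frames satisfies

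$$c\,\mathbf I\preceq\mathbf\Gamma\preceq C\,\mathbf I.\tag{6}$$

On $\Theta(L)$ these constants depend only on $(L,P)$, by (A1). The moving-average coefficients decay geometrically, so the mean of each frame is square summable.

We use the Feldman–Hájek theorem [Bogachev, 1998] in the following form. Consider two Gaussian sequences with square-summable means and covariances satisfying (6). Their laws are equivalent if the covariances differ by an HS operator, and singular otherwise.

Suppose $\mathbf\Gamma-\mathbf\Gamma'$ is HS. The Yule–Walker equations express $\mathbf\Phi_p$ and $\mathbf\Sigma$ through sums, products and inverses of blocks of the covariance of $P+1$ frames. Since the HS operators form an ideal, $\mathbf\Phi_p-\mathbf\Phi_p'$ and $\mathbf\Sigma-\mathbf\Sigma'$ are HS. Conversely, if these differences are HS, the difference of the spectral densities is bounded in HS norm, so $\mathbf\Gamma-\mathbf\Gamma'$ is HS.

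Now suppose that $\mathbf B\otimes\mathbf A-\mathbf B'\otimes\mathbf A'$ is HS, that $\mathbf A\neq0$, and that $\mathbf B$ is not HS. For any finite linear combination $\psi$ of matrix entries, $\psi(\mathbf A)\mathbf B-\psi(\mathbf A')\mathbf B'$ is HS. If $\mathbf A$ were not a multiple of $\mathbf A'$, we could choose $\psi(\mathbf A)=1$ and $\psi(\mathbf A')=0$, a contradiction. So $\mathbf A'$ is a nonzero multiple of $\mathbf A$.

If $\mathbf A$ is not HS either, the two products are proportional, and their difference is HS only when it is zero. Applied to $\mathbf\Sigma_c\otimes\mathbf\Sigma_r$, this completes (i). It also proves the "if" statements in (ii).

For the converses, suppose $\mathbf B_p$ is HS. Add to $\mathbf A_p$ a small finite-rank operator that is not proportional to it. This preserves stationarity and changes $\mathbf\Phi_p$ by a nonzero HS operator, so the new law is equivalent to the old one. The case where $\mathbf A_p$ is HS is symmetric. □

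## B Proof of Proposition 4.2.2

*Proof.* By symmetry it suffices to treat columns. All $\mathbf G_{q,d}$ are zero here, and the constants $c,C$ depend only on $(L,P)$. In Steps 1–4 we rescale so that $\|\mathbf A_p\|=\|\mathbf B_p\|=1$ and $\mathbf\Phi_p=\rho_p\mathbf B_p\otimes\mathbf A_p$.

**Step 1: the expected statistics.** For a possibly empty word $u=(p_1,\dots,p_k)$, write $|u|=\sum_ip_i$, $\rho_u=\prod_i\rho_{p_i}$ and $\mathbf A_u=\mathbf A_{p_1}\cdots\mathbf A_{p_k}$. Define $\mathbf B_u$ likewise. For a pair $w=(u,v)$, let $\mathrm{len}(w)$ be its total number of letters, and put

$$\rho_w=\rho_u\rho_v,\qquad a_w=\mathbf A_u\mathbf\Sigma_r\mathbf A_v^\top,\qquad b_w=\mathbf B_u\mathbf\Sigma_c\mathbf B_v^\top .$$

Let $\mathcal W_h=\{(u,v):|u|-|v|=h\}$. The moving-average expansion gives

$$\mathrm{Cov}\{\mathbf X_t(i,j),\mathbf X_{t-h}(k,l)\}=\sum_{w\in\mathcal W_h}\rho_w\,a_w(i,k)\,b_w(j,l).\tag{7}$$

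By (A1), $\sum_w\rho_w\|a_w\|\|b_w\|\le C$. Define

$$\tau_J(a)=2^{-J}\mathbf{tr}(\Pi_{2^J}a),\qquad \langle a,a'\rangle_J=\frac1J\sum_{\nu=1}^J2^{-\nu}\sum_{i,k\le2^\nu}a(i,k)a'(i,k).$$

These are bounded in absolute value by $\|a\|$ and $\|a\|\|a'\|$, respectively.

Stationarity gives $\mathbb EF^h_\nu=0$. By (7) and Isserlis' formula, the expectations of (2) are the $m\times m$ corners of

$$\mathbf M=\sum_{w\in\mathcal W_0}\rho_w\tau_J(a_w)b_w,\qquad \mathbf N^h_{j'l'}=2\mathbf D^0_{j'l'}-\mathbf D^h_{j'l'}-\mathbf D^{-h}_{j'l'},\tag{8}$$

where, with $e_j$ the coordinate vectors,

$$\mathbf D^h_{j'l'}=\sum_{w,w'\in\mathcal W_h}\rho_w\rho_{w'}\langle a_w,a_{w'}\rangle_J\big\{b_{w'}(j',l')\,b_w+b_we_{l'}e_{j'}^\top b_{w'}\big\}.\tag{9}$$

It suffices to prove the proposition along some subsequence of any given subsequence of $\ell$. By a diagonal argument we may thus assume that all $\tau_J(a_w)$ and $\langle a_w,a_{w'}\rangle_J$ converge. The limits define a functional $\tau$ and a positive semidefinite form on the closed span of the $a_w$. Let $\|\cdot\|_*\le\|\cdot\|$ be the associated seminorm. Each operator in (8) then converges in norm, and from now on $\mathbf M$ and $\mathbf N^h_{j'l'}$ denote the limits.

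Let $\mathcal A$ be the norm-closed algebra generated by these limits, their transposes, the identity and all compact operators. Write $\delta(x)$ for the operator-norm distance from $x$ to $\mathcal A$, and set

$$d=\max\{\delta(\mathbf B_1),\dots,\delta(\mathbf B_P),\delta(\mathbf\Sigma_c)\}\le L .$$

We will show that $d\le d/2$, so that $d=0$.

**Step 2: distances of words.** An approximant to $x$ from $\mathcal A$ can be rescaled to have norm at most $\|x\|$, which at most doubles its error. Telescoping therefore gives

$$\delta(x_1\cdots x_k)\le2\sum_i\delta(x_i)\prod_{j\ne i}\|x_j\|.\tag{10}$$

Applying (10) letter by letter, we get

$$\sum_{\mathrm{len}(w)=k}\rho_w\|a_w\|\delta(b_w)\le C(k+1)^2\rho^kd .$$

Alternatively, cut $u$ and $v$ into pieces of $L$ letters and two remainders, and apply (10) to these pieces and $\mathbf\Sigma_c$. Each piece is within $Cd$ of $\mathcal A$. In each term of (10), at least $k/L-3$ full pieces do not carry the factor $\delta$. After summation over its letters, each of them contributes at most $1/2$, by (A1). So the same bound holds with $2^{-1/L}$ in place of $\rho$. With $\gamma=\min(\rho,2^{-1/L})$, we conclude that

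$$\sum_{\mathrm{len}(w)\ge k}\rho_w\|a_w\|\delta(b_w)\le C(k+1)^2\gamma^kd.\tag{11}$$

Every nonempty $w\in\mathcal W_0$ has length at least two. Since $\mathbf M\in\mathcal A$ and $\tau(\mathbf\Sigma_r)\ge1/L$, (8) and (11) give $\delta(\mathbf\Sigma_c)\le C\gamma^2d$.

Let $\varphi$ be a linear functional on the bounded operators that has norm at most one and vanishes on $\mathcal A$. Then $|\varphi(x)|\le\delta(x)$. Define the row operators

$$g_h=\sum_{w\in\mathcal W_h}\rho_w\varphi(b_w)a_w .$$

Words in $\mathcal W_h$ have length at least $k_h=\lceil|h|/P\rceil$. Therefore

$$\|g_0\|\le C\gamma^2d,\qquad \|g_h\|\le Ck_h^2\gamma^{k_h}d\quad(h\neq0).\tag{12}$$

**Step 3: an identity across lags.** The second terms in the braces of (9) have rank at most one. Their norm-convergent sum is compact, so $\varphi$ annihilates it. Put $c_0=2$ and $c_{\pm h}=-1$. The equation $\varphi(\mathbf N^h_{j'l'})=0$ then says that the $(j',l')$ entry of

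$$\sum_{s\in\{0,\pm h\}}c_s\sum_{w,w'\in\mathcal W_s}\rho_w\rho_{w'}\langle a_w,a_{w'}\rangle_*\,\varphi(b_w)\,b_{w'}$$

vanishes. This holds for all $j',l'$, so the operator is zero. Applying $\varphi$ a second time gives

$$\|g_h\|_*^2+\|g_{-h}\|_*^2=2\|g_0\|_*^2,\qquad h\in[T-1].\tag{13}$$

Thus every observed lag is controlled by lag $0$, and also by the lags $\pm(T-1)$. Combining (12) and (13),

$$\|g_h\|_*\le C\gamma\varepsilon d\quad(|h|\le P),\qquad \varepsilon=\min\big(\gamma,\ k_{T-1}^2\gamma^{k_{T-1}-1}\big).\tag{14}$$

**Step 4: the Yule–Walker equations.** For $n=2^\nu$, put $\mathbf V_0=\Pi_n$ and $\mathbf V_p=\Pi_n\mathbf A_p$. For $0\le p,q\le P$, (7) gives

$$n^{-1}\mathbb E\big[\mathbf X_{t-p}^\top\mathbf V_p^\top\mathbf V_q\mathbf X_{t-q}\big]=\sum_{w\in\mathcal W_{q-p}}\rho_w\,n^{-1}\mathbf{tr}(\mathbf V_pa_w\mathbf V_q^\top)\,b_w .$$

Average over $\nu\in[J]$. Along a further subsequence, which does not change $\mathcal A$, the averages converge in norm to operators $\mathbf H_{pq}$. The model equation yields

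$$\mathbf H_{0q}=\sum_{p=1}^P\rho_p\mathbf B_p\mathbf H_{pq}+\mathbb 1\{q=0\}\,s\,\mathbf\Sigma_c\tag{15}$$

for some $s\in[1/L,L]$. For vectors $y_1,\dots,y_P$, (6) gives

$$\mathbb E\Big\|\sum_p\mathbf V_p\mathbf X_{t-p}y_p\Big\|^2\ge c\sum_p\|\mathbf V_p\|_{\rm F}^2\|y_p\|^2 .$$

By (A2), the block operator $\mathbf H=(\mathbf H_{pq})_{p,q\in[P]}$ therefore satisfies $c\mathbf I\preceq\mathbf H\preceq C\mathbf I$.

The number $\varphi(\mathbf H_{pq})$ is the limit of the averages of $n^{-1}\mathbf{tr}(\mathbf V_pg_{q-p}\mathbf V_q^\top)$. Let $\Lambda$ be a power of two, and insert $\Pi_{\Lambda n}$ on both sides of $g_{q-p}$. By (A3), this changes the limit by at most $2L\Lambda^{-1/L}\|g_{q-p}\|$. The resulting normalized trace is at most $n^{-1/2}\|\Pi_{\Lambda n}g_{q-p}\Pi_{\Lambda n}\|_{\rm F}$ in absolute value.

Shifting $\nu$ by $\log_2\Lambda$ does not affect a limit of averages over $[J]$. So by Cauchy–Schwarz, the average of this last bound is asymptotically at most $\sqrt\Lambda\,\|g_{q-p}\|_*$. By the Hahn–Banach theorem, $\delta(x)=\sup_\varphi|\varphi(x)|$. Hence (12) and (14) give

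$$\delta(\mathbf H_{pq})\le C\gamma\eta d,\qquad \eta=\sqrt\Lambda\,\varepsilon+\Lambda^{-1/L}.\tag{16}$$

Approximate $\mathbf H$ to within $C\gamma\eta d$ by a symmetric block operator with entries in $\mathcal A$. If $\eta$ is small, the approximant is at least $c\mathbf I/2$. Its inverse then has entries in $\mathcal A$, by a Neumann series, and is within $C\gamma\eta d$ of $\mathbf H^{-1}$. By (15),

$$(\rho_1\mathbf B_1,\dots,\rho_P\mathbf B_P)=(\mathbf H_{01},\dots,\mathbf H_{0P})\,\mathbf H^{-1},$$

so $\rho_p\delta(\mathbf B_p)\le C\gamma\eta d$. Since $\rho_p\ge\gamma/L$, we obtain $\delta(\mathbf B_p)\le C\eta d$. The case $q=0$ of (15) gives the same bound for $\delta(\mathbf\Sigma_c)$. Thus $d\le C\eta d$.

Choose $\Lambda$ large, and then require $\varepsilon$ to be small, so that the inversion above is valid and $C\eta\le1/2$. By (14), this requirement is met under (5) for suitable $T_0$ and $\rho_0$. Hence $d=0$, and every $\mathbf B_p$ belongs to $\mathcal A$.

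**Step 5: truncation.** Return to the normalization $\|\mathbf A_p\|=\|\mathbf B_p\|\le L$. Call an operator $\mathbf C$ *tight* if

$$\lim_{\Lambda\to\infty}\limsup_nn^{-1/2}\|\Pi_n\mathbf C(\mathbf I-\Pi_{\Lambda n})\|_{\rm F}=0 .$$

Tight operators form a norm-closed subspace. It contains every compact $\mathbf C$, since then $\|\Pi_n\mathbf C\|_{\rm F}=o(\sqrt n)$. It is closed under products, as one sees by letting $\Lambda'\to\infty$ and then $\Lambda\to\infty$ in

$$\|\Pi_n\mathbf C\mathbf C'(\mathbf I-\Pi_{\Lambda\Lambda'n})\|_{\rm F}\le\|\Pi_n\mathbf C(\mathbf I-\Pi_{\Lambda n})\|_{\rm F}\|\mathbf C'\|+\|\mathbf C\|\,\|\Pi_{\Lambda n}\mathbf C'(\mathbf I-\Pi_{\Lambda\Lambda'n})\|_{\rm F}.$$

By (A3), (8) and (9), every element of $\mathcal A$ is tight. Since $m/\ell\to\infty$, we may remove projections one at a time from the left to get, for fixed $\mathbf C_i\in\mathcal A$,

$$\|\Pi_\ell\mathbf C_1\Pi_m\cdots\mathbf C_k\Pi_m-\Pi_\ell\mathbf C_1\cdots\mathbf C_k\|_{\rm F}=o(\sqrt\ell).\tag{17}$$

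Fix $\epsilon>0$. The compact operators form an ideal, so $\mathbf B_p$ is within $\epsilon$ in norm of $f_i(\mathbf M,\mathbf N)$ plus a compact operator, for some $i$. For large $\ell$ we have $i\le\kappa$. By (17) and the norm convergence in (8), the first $\ell$ rows of $f_i$, evaluated at the expected statistics, are within $(\epsilon+o(1))\sqrt\ell$ of $\Pi_\ell\mathbf B_p$.

Truncating singular values is the Frobenius projection onto a convex set that contains $\Pi_\ell\mathbf B_p\Pi_m$. This matrix is within $o(\sqrt\ell)$ of $\Pi_\ell\mathbf B_p$, so the bound survives the truncation. Letting $\epsilon\to0$ completes the proof. □

## C Proof of Theorem 4.2.3

By Theorem 4.1.1, setting all $\mathbf G_{q,d}=0$ gives an equivalent law. This preserves almost sure statements, so we do so. Constants may now depend on $\theta$ and $T$.

**Lemma C.0.1.** *Almost surely, for all large $\ell$, every candidate is within $\ell^{-3}$ of its population version in Frobenius norm.*

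*Proof.* By (6), each $F^h_\nu(j,j')$ is a centered quadratic form in a standard Gaussian vector. Its matrix has operator norm at most $C2^{-\nu/2}$ and rank at most $C2^\nu$, hence trace norm at most $C2^{\nu/2}$.

Joint cumulants of such forms are fixed linear combinations of traces of products of their matrices. Let $\nu\le\nu'$. The covariance of a form at level $\nu$ with one at level $\nu'$ is then at most $C2^{(\nu-\nu')/2}$ in absolute value. The fourth cumulant of two forms at each level is at most $C2^{-\nu'}$. So the covariance of the $\nu$th and $\nu'$th summands in (2) is at most $C2^{\nu-\nu'}$. Every entry of $\widehat{\mathbf N}^h_{j'l'}$ thus has variance at most $C/J$. Entries of $\widehat{\mathbf M}$ have variance at most $C2^{-J}$.

There are $O(\kappa^2\ell^4)$ entries. By Chebyshev's inequality, the probability that any of them deviates from its mean by more than $\ell^{-6}$ is $O(\kappa^2\ell^{-2})$, which is summable. So eventually each matrix in (2) is within $\ell^{-4}$ of its mean in Frobenius norm. The means have bounded operator norm, so each polynomial changes by at most $\kappa^3C^\kappa\ell^{-4}\le\ell^{-3}$. Truncating singular values does not increase Frobenius distances. □

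*Proof of the theorem.* We use the Hanson–Wright inequality [Vershynin, 2018]: for a standard Gaussian vector $\xi$,

$$\mathrm P\big(|\xi^\top\mathbf Q\xi-\mathbf{tr}\,\mathbf Q|>x\big)\le2\exp\big\{-c\min(x^2/\|\mathbf Q\|_{\rm F}^2,\ x/\|\mathbf Q\|)\big\}.\tag{18}$$

By (6) and a net argument, $\|\mathbf X_t^{[m,m]}\|\le C\ell$ eventually, almost surely. Lemma C.0.1 then shows that replacing candidates by their population versions changes (3), and the normalized Gram matrices in (4), by $o(1)$ uniformly. There are at most $\kappa^{2P}$ tuples $(\mathbf A_p^\circ,\mathbf B_p^\circ)_{p\in[P]}$ of population candidates. Expectations below are taken with the tuple held fixed.

**Step 1: the selected tuple.** Let $s_r=\mathbf{tr}(\Pi_\ell\mathbf\Sigma_r)/\ell$ and $s_c=\mathbf{tr}(\Pi_\ell\mathbf\Sigma_c)/\ell$, which lie in $[1/L,L]$. Since $\mathbf E_t$ is independent of the past, the expectation of (3) is $s_rs_c$ plus an excess. By (6), the excess lies between two positive constant multiples of

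$$\Delta=\ell^{-2}\sum_p\|\mathbf B_p^\circ\otimes\mathbf A_p^\circ-\Pi_\ell\mathbf B_p\otimes\Pi_\ell\mathbf A_p\|_{\rm F}^2 .$$

By (18), the loss deviates from its expectation by more than $\ell^{-1/2}$ with probability at most $2e^{-c\ell}$. Almost surely, this eventually happens for no tuple. Proposition 4.2.2 supplies a tuple with $\Delta\to0$. Hence the selected tuple also has $\Delta\to0$, and $\widehat\sigma^2=s_rs_c+o(1)$.

For this tuple, put $\beta_p=\langle\mathbf A_p^\circ,\Pi_\ell\mathbf A_p\rangle/\|\Pi_\ell\mathbf A_p\|_{\rm F}^2$. Contracting the $p$th difference in $\Delta$ with $\Pi_\ell\mathbf A_p$ and using (A2) gives the first of the relations

$$\|\Pi_\ell\mathbf B_p-\beta_p\mathbf B_p^\circ\|_{\rm F}=o(\sqrt\ell),\qquad \|\Pi_\ell\mathbf A_p-\beta_p^{-1}\mathbf A_p^\circ\|_{\rm F}=o(\sqrt\ell).\tag{19}$$

Candidates have Frobenius norm at most $L\sqrt\ell$. Together with (A2), this bounds $|\beta_p|$ away from zero and infinity. Substituting the first relation into $\Delta$ then gives the second.

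**Step 2: the strip regression.** Put $\mathbf B_0^\circ=\Pi_\ell$ and

$$\mathbf S_{pq}=\ell^{-1}\mathbb E\big[\mathbf X_{t-p}\mathbf B_p^{\circ\top}\mathbf B_q^\circ\mathbf X_{t-q}^\top\big],\qquad 0\le p,q\le P.$$

By (18), an entry of the sample version deviates from its mean by more than $\ell^{-1/4}$ with probability at most $2e^{-c\sqrt\ell}$. So, almost surely and uniformly over tuples, the Gram matrices in (4) equal $\Pi_\kappa\mathbf S_{pq}\Pi_\kappa+o(1)$ in operator norm.

For the selected tuple, (6), (A2) and (19) show that $\mathbf S=(\mathbf S_{pq})_{p,q\in[P]}$ is bounded above and below. The model equation, (19) and Cauchy–Schwarz give, in operator norm,

$$\mathbf S_{0q}=\sum_p\beta_p\mathbf A_p\mathbf S_{pq}+\mathbb 1\{q=0\}\,s_c\mathbf\Sigma_r+o(1).\t\tag{20}$$

Fix a row $i$. Since $\|e_i^\top\mathbf A_p(\mathbf I-\Pi_\kappa)\|\to0$, (20) shows that $(\beta_pe_i^\top\mathbf A_p\Pi_\kappa)_{p\in[P]}$ solves the normal equations for row $i$ of (4) up to $o(1)$. Their matrix is bounded below, so

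$$\|e_i^\top(\widehat{\mathbf A}_p-\beta_p\mathbf A_p)\|\to0 .$$

The case $q=0$ of (20) then gives $\widehat{\mathbf\Sigma}_r(i,k)=s_c\mathbf\Sigma_r(i,k)+o(1)$. By symmetry,

$$\widehat{\mathbf B}_p(j,l)=\beta_p^{-1}\mathbf B_p(j,l)+o(1),\qquad \widehat{\mathbf\Sigma}_c(j,l)=s_r\mathbf\Sigma_c(j,l)+o(1).$$

The factors $\beta_p,s_r,s_c$ cancel in $\widehat{\mathbf\Phi}_p$ and $\widehat{\mathbf\Sigma}$, which proves consistency.

**Step 3: fewer frames.** Take all operators to be multiples of the identity. Each coordinate is then an independent copy of a scalar AR($P$) process. Give it unit innovation variance and $P$ equal, small, positive coefficients.

Change its last partial autocorrelation slightly, keeping the autocovariances at lags $0,\dots,P-1$ fixed. This changes $\mathbf\Phi_P$ but not the law of $P$ frames. If $L\ge2P$, both models lie in $\Theta(L)$ and have $\rho\le\rho_0$. □

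## D Proof of Theorem 4.3.1

We apply the second-moment method for mixtures [Ingster and Suslina, 2003]. Constants here are absolute. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$.

We need one fact about a Haar orthogonal matrix $\mathbf U$ of any size $N$:

$$\|\mathbf{tr}\,\mathbf U^k\|_{\psi_2}\le Ck.\tag{21}$$

This is trivial if $N<4k$. For $N\ge4k$, Diaconis and Evans [2001] give $\mathbb E(\mathbf{tr}\,\mathbf U^k)^2\le k+1$, which bounds the mean on each of the two components of the group. On each component, a function with Frobenius Lipschitz constant $\lambda$ has centered $\psi_2$ norm at most $C\lambda/\sqrt N$ [Meckes, 2019, Chapter 5]. Taking $\lambda=k\sqrt N$ proves (21).

*Proof of the theorem.* **Step 1: a prior.** Partition the indices into the blocks $I_\nu=\{2^\nu-1,\dots,2^{\nu+1}-2\}$, $\nu\ge1$. Let $I_\nu^+$ and $I_\nu^-$ be the first and second halves of $I_\nu$. Fix numbers $\alpha_\nu\in[0,1/2]$ with $\alpha_1>0$.

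Let $\mathbf A_1$ and $\mathbf B_1$ have blocks $\alpha_\nu\mathbf O_\nu$ and $\alpha_\nu\mathbf O_\nu'$ in position $I_\nu^+\times I_\nu^-$, and zeros elsewhere. The matrices $\mathbf O_\nu,\mathbf O_\nu'$ are independent and Haar orthogonal. Then $\vartheta=\pm\alpha_1^2$ with equal probabilities. With white noise and no covariates,

$$\mathbf X_t(I_\nu^+,I_\mu^+)=\alpha_\nu\alpha_\mu\mathbf O_\nu\mathbf X_{t-1}(I_\nu^-,I_\mu^-)\mathbf O_\mu'^\top+\mathbf E_t(I_\nu^+,I_\mu^+),\tag{22}$$

and every other entry of $\mathbf X_t$ equals the corresponding entry of $\mathbf E_t$.

Restrict the data to the first $J$ blocks of rows and columns, where $J$ is now arbitrary. Given the parameters, they split into independent parts. There are $T-1$ pairs of blocks (22) for each $(\nu,\mu)$, and a remainder whose law does not involve the orthogonal matrices. Each pair has cross-correlation $c_{\nu\mu}\mathbf O_\mu'\otimes\mathbf O_\nu$, where

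$$c_{\nu\mu}^2=\frac{\alpha_\nu^2\alpha_\mu^2}{1+\alpha_\nu^2\alpha_\mu^2}.$$

Let $\mathbb Q$ be the Gaussian law with the same variances and no correlations. Let $\mathbb P_\pm$ be the mixture laws given the sign of $\vartheta$.

**Step 2: the second moment.** Consider the likelihood ratios of $\mathcal N(0,\mathbf I+\mathbf K)$ and $\mathcal N(0,\mathbf I+\widetilde{\mathbf K})$ against $\mathcal N(0,\mathbf I)$, where $\|\mathbf K\|,\|\widetilde{\mathbf K}\|<1$. A Gaussian integral shows that their product has expectation $\det(\mathbf I-\mathbf K\widetilde{\mathbf K})^{-1/2}$.

For two independent draws from the prior, put $\mathbf U_\nu=\mathbf O_\nu\widetilde{\mathbf O}_\nu^\top$ and $\mathbf U_\mu'=\mathbf O_\mu'\widetilde{\mathbf O}_\mu'^\top$. These are independent Haar matrices. Each pair (22) contributes the factor $\det(\mathbf I-c_{\nu\mu}^2\mathbf U_\mu'\otimes\mathbf U_\nu)^{-1}$. The product of the two full likelihood ratios therefore has $\mathbb Q$-expectation $e^Z$, where

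$$Z=(T-1)\sum_{k\ge1}\frac1k\sum_{\nu,\mu\le J}c_{\nu\mu}^{2k}\,\mathbf{tr}(\mathbf U_\nu^k)\,\mathbf{tr}(\mathbf U_\mu'^k).$$

Put $s=\sum_{\nu\le J}\alpha_\nu^4$, and suppose $s\le1$. For $k=1$ the traces are independent, centered and uniformly sub-Gaussian. By the sub-Gaussian version of (18), the inner sum has $\psi_1$ norm at most $C(\sum c_{\nu\mu}^4)^{1/2}\le Cs$.

For $k\ge2$, (21) and the triangle inequality bound the $\psi_1$ norm of the inner sum by

$$Ck^2\Big(\sum_\nu\alpha_\nu^{2k}\Big)^2\le Ck^2\,16^{2-k}s^2 .$$

Hence $\|Z\|_{\psi_1}\le CTs$, and $\mathbb E|e^Z-1|\le CTs$ when $Ts$ is small. The event that both draws have a prescribed sign has probability $1/4$, so

$$\chi^2(\mathbb P_\pm,\mathbb Q)\le4\,\mathbb E|e^Z-1|\le CTs .$$

Thus there is $c_0>0$ such that

$$T\sum_{\nu\le J}\alpha_\nu^4\le c_0\quad\Longrightarrow\quad \mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\tfrac12.\tag{23}$$

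In that case, every guess of the sign of $\vartheta$ has prior-averaged error probability at least $1/4$.

**Step 3: conclusion.** For (i), singularity follows from Theorem 4.1.1, since neither factor is HS. Choose $\beta'\in(1/2,\beta)$. Set $\alpha_\nu^2=\nu^{-\beta'}$ for $\nu\ge\nu_0$, and $\alpha_\nu=0$ for $1<\nu<\nu_0$.

For $\nu_0$ large and $\alpha_1$ small, $T\sum_{\nu\ge1}\alpha_\nu^4\le c_0$. Moreover $\|\Pi_n\mathbf A_1\|_{\rm F}^2$ and $\|\Pi_n\mathbf B_1\|_{\rm F}^2$ are of order $n(\log n)^{-\beta'}$, so the prior is supported in $\Theta_\beta$. By dominated convergence, a consistent estimator would recover the sign of $\vartheta$ with prior-averaged error tending to zero. This contradicts (23), which holds for every $J$.

For (ii), take $\alpha_\nu=\sqrt\rho$ for all $\nu$. Then $\|\mathbf\Phi_1\|=|\vartheta|=\rho$, and the prior is supported in $\Theta(2)$. The $n\times n$ grid lies within the first $J=\lceil\log_2n\rceil$ blocks, so (23) applies whenever $T\rho^2\lceil\log_2n\rceil\le c_0$. □
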